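\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{enumerate}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\Pol}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\enum}{\textsc{MSS}$\cdot$\textsc{Enum}}
\newcommand{\another}{\textsc{MSS}$\cdot$\textsc{AnotherSol}}

\title{Sharp thresholds for enumerating\\ the maximal satisfiable subformulas\\ of a Horn expression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

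\begin{abstract}
Defrain, Jazeron, and Makino proved that it is $\NP$-complete to decide whether a list of maximal satisfiable subformulas of a Horn expression misses a solution.
We show that this remains true when clauses have at most three literals, variables have at most three occurrences, and two variables meet all cycles of the dependency graph.
If any one of these three bounds is lowered, the solutions can be enumerated in incremental-polynomial time, even without the other two bounds.
We also classify all finite languages of Horn relations: for each of them, either enumeration takes incremental-polynomial time or the decision problem is $\NP$-complete.
In all the hard cases, the Exponential Time Hypothesis excludes enumeration in time subexponential in the number of constraints plus the number of solutions.
\end{abstract}

\section{Introduction}

A set of clauses of a CNF formula is a \emph{maximal satisfiable subformula} (MSS) if it is satisfiable and ceases to be so when any further clause of the formula is added.
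A formula may have exponentially many MSS, so algorithms that list them are measured against their output.
Such an algorithm runs in \emph{output-polynomial time} if its total time is polynomial in the sizes of the input and the output.
It runs in \emph{incremental-polynomial time} if the time needed to find the next solution, or to stop, is polynomial in the input size and the number of solutions already found; see~\cite{JYP88}.

B\'erczi et al.~\cite{BBC21} studied MSS under the name of maximal signatures.
Listing them is intractable when satisfiability is, which leaves the classes of formulas with an easy satisfiability problem.
For XOR formulas, Creignou et al.~\cite{CDOV25} gave an incremental-polynomial time algorithm.
For Horn expressions, Defrain, Jazeron, and Makino~\cite{DJM26} proved that deciding whether a list of MSS misses a solution is $\NP$-complete, which excludes output-polynomial time unless $\Pol=\NP$.
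Their formulas can be taken to have clauses of size at most seven, apart from one clause of unbounded size.
They are also highly cyclic: every pair of opposite literal occurrences in the underlying $3$-SAT instance gives its own cycle of implications.

Similar lower bounds are known for neighbouring problems.
They concern maximal models of Horn formulas~\cite{KSS00} and minimal vertex separators in directed hypergraphs with tails of size two~\cite{KM25}.
For coatoms of hypergraph Horn functions, Zhu~\cite{Zhu26} showed that hardness starts at rank three and frequency three.
In these problems one selects variables and all implications stay in force.
In MSS enumeration every clause may be removed, including the clauses of any gadget one builds.
Related questions on removing axioms from description logic ontologies are studied in~\cite{PS17}.

In this paper we determine where the hardness of~\cite{DJM26} begins, in two senses.
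The first concerns the structure of the formula.
We prove $\NP$-completeness for Horn expressions with at most three literals per clause and three occurrences per variable that become acyclic once two clauses are deleted (Theorem~\ref{thm:hard}).
Conversely, we give an incremental-polynomial time algorithm for every Horn expression whose cycles all pass through one variable (Theorem~\ref{thm:one}).
Clause size two and two occurrences per variable are easy as well, so the three parameters are completely classified (Corollary~\ref{cor:param}).

The second concerns the type of the constraints.
We allow a constraint to be any Horn relation from a fixed finite language, that is, a group of clauses that is kept or removed as a whole.
We obtain a dichotomy (Theorem~\ref{thm:dich}).
Leave aside the languages satisfied by a constant assignment.
Then enumeration takes incremental-polynomial time if, in each relation, making true a premise variable of a prime implication leaves only unit clauses.
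For all other languages the decision problem is $\NP$-complete.
This boundary differs from the one found by Kim et al.~\cite{KKPW22} for the parameterized complexity of removing a minimum number of constraints.
For example, unit clauses together with $(x\to y)\wedge(\overline u\vee\overline v)$ are fixed-parameter tractable there and hard here.

Our reductions have linear size.
Under the Exponential Time Hypothesis (ETH), they show that in none of the hard cases can the $N$ solutions of a formula with $M$ constraints be listed in time $2^{o(M+N)}$.
Exhaustive search takes time $2^{O(M)}$.

\section{Preliminaries}

We identify an assignment with its set of true variables, and write $X+x$ and $X-x$ for adding and removing an element.
A \emph{Horn clause} is written $B\to h$.
Its \emph{premise} $B$ is a set of variables, and its \emph{head} $h$ is either a variable outside $B$ or $\bot$.
The clause is \emph{negative} if $h=\bot$, and the positive unit $\emptyset\to x$ is written $(x)$.
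A \emph{Horn expression} is a set of Horn clauses.
Its \emph{dependency graph} has an arc from a variable $x$ to a variable $y$ whenever $x$ is in the premise of a clause with head $y$.
Its \emph{feedback number} is the least number of variables meeting all directed cycles of this graph.

A \emph{Horn relation} is a non-empty Boolean relation definable by Horn clauses.
Its tuples are closed under intersection, and its \emph{prime implicates}, the inclusion-minimal clauses it implies, are Horn.
A \emph{constraint} applies a Horn relation to variables that need not be distinct.
A \emph{formula} $\phi$ is a collection of constraints, and $|\phi|$ is their number.
Every satisfiable formula has a least model, computable in polynomial time.
A \emph{solution} of $\phi$ is an inclusion-maximal satisfiable subcollection.
Copies of a constraint lie in the same solutions, so it does not matter whether repetitions are allowed.
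We study the following problems on various classes of formulas.

\medskip\noindent
\begin{tabularx}{\textwidth}{@{\hspace{\parindent}}lX}
\multicolumn{2}{@{\hspace{\parindent}}l}{\enum}\\
\textbf{Input:} & a formula $\phi$.\\
\textbf{Output:} & all solutions of $\phi$.\\[1ex]
\multicolumn{2}{@{\hspace{\parindent}}l}{\another}\\
\textbf{Input:} & a formula $\phi$ and a family $\cS$ of solutions of $\phi$.\\
\textbf{Question:} & does $\phi$ have a solution outside $\cS$?
\end{tabularx}
\medskip

We call a class of formulas \emph{easy} if a polynomial-time algorithm, given $\phi$ and $\cS$, finds a solution outside $\cS$ whenever there is one.
Iterating this algorithm solves \enum{} in incremental-polynomial time.
We call a class \emph{hard} if both of the following hold on it:
\begin{itemize}
\item \another{} is $\NP$-complete, so that \enum{} has no output-polynomial time algorithm unless $\Pol=\NP$;
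\item assuming ETH, \enum{} cannot be solved in time $2^{o(|\phi|+N)}$, where $N$ is the number of solutions.
\end{itemize}

\paragraph{Tools for the reductions.}
Throughout, $\psi$ is a CNF with $m$ non-empty clauses, each with at most three literals on distinct variables, in which every variable occurs at most three times.
Its satisfiability is $\NP$-complete by a linear-size reduction from $3$-SAT~\cite{Tov84}.
Hence under ETH there is an $\varepsilon>0$ for which it cannot be decided in time $O(2^{\varepsilon m})$~\cite{IPZ01}.
Let $V_j$ be the set of literal occurrences in the $j$th clause, and let $V=V_1\cup\dots\cup V_m$.
A \emph{conflict} is a pair of occurrences of opposite literals, and $E$ is the set of conflicts.
Each occurrence is in at most two conflicts.
The formula $\psi$ is satisfiable if and only if some subset of $V$ meets every $V_j$ and contains no conflict.

A \emph{correction set} of $\phi$ is a set of constraints whose removal leaves a satisfiable formula.
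By a \emph{pair} $(\phi,\cC)$ we mean a formula with a family of its correction sets.
The pair is \emph{positive} if some satisfiable subset of $\phi$ meets every member of $\cC$.

\begin{lemma}\label{lem:pair}
Suppose that from $\psi$ one can compute in polynomial time a pair $(\phi,\cC)$, with $\phi$ in a given class and $|\phi|+|\cC|=O(m)$, that is positive if and only if $\psi$ is satisfiable.
Then the class is hard.
\end{lemma}

\begin{proof}
Solutions can be recognized in polynomial time, so \another{} is in $\NP$.
Discard the members of $\cC$ that properly contain another member; this does not affect positivity.
Suppose that $C-d$ is a correction set for some $C\in\cC$ and $d\in C$.
It contains no member of $\cC$, so its complement shows that the pair is positive.
In this case we output the yes-instance $(\phi,\emptyset)$.
Otherwise the complements of the members of $\cC$ form a family $\cS$ of solutions, and the pair is positive exactly when a solution outside $\cS$ exists.
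This proves $\NP$-hardness.

It also shows that $N\le|\cC|=O(m)$ when $\psi$ is unsatisfiable.
Suppose that \enum{} can be solved in time $2^{o(|\phi|+N)}$.
Fix $\varepsilon>0$ and run the algorithm for $2^{\varepsilon m}$ steps.
If it stops, its output tells whether the pair is positive.
If it does not and $m$ is large enough, then $\psi$ is satisfiable.
As $\varepsilon$ is arbitrary, this contradicts ETH.
\end{proof}

A \emph{gadget} for a constraint $d$ is a non-empty set of constraints, its \emph{pieces}, on the variables of $d$ and some private variables, with two properties.
First, an assignment to the variables of $d$ extends to a model of all the pieces if and only if it satisfies $d$.
Second, every such assignment extends to a model of any given proper subset of the pieces.

\begin{lemma}\label{lem:gadget}
Let $(\phi,\cC)$ be a pair.
Obtain $\phi'$ by replacing every constraint with a gadget, possibly the constraint itself.
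Let $\cC'$ consist of all sets obtained from a member of $\cC$ by replacing each of its constraints with one of its pieces.
Then $(\phi',\cC')$ is a pair, and it is positive if and only if $(\phi,\cC)$ is.
\end{lemma}

\begin{proof}
For $P'\subseteq\phi'$, let $P$ be the set of constraints of $\phi$ whose pieces all lie in $P'$.
Then $P'$ is satisfiable if and only if $P$ is.
Moreover, $P'$ is disjoint from a member of $\cC'$ if and only if $P$ is disjoint from a member of $\cC$.
Every subset $P$ of $\phi$ arises in this way, and both assertions follow.
\end{proof}

\paragraph{Tools for the algorithms.}
Suppose that $\phi$ has a solution outside $\cS$.
Then there is a satisfiable set contained in no member of $\cS$.
We call an inclusion-minimal such set $P$ \emph{critical}.
For each $d\in P$, fix $S_d\in\cS$ containing $P-d$, and let $A_d$ be its least model.
Since $S_d$ is maximal and $d\notin S_d$, the assignment $A_d$ satisfies $P-d$ and violates $d$.

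To \emph{test} an assignment, we extend the set of constraints it satisfies greedily to a solution, and return this solution if it is outside $\cS$.
Testing a model of a critical set always succeeds.

\section{The hardness proof}

\begin{theorem}\label{thm:hard}
The class of Horn expressions with all the following properties is hard:
\begin{enumerate}[\upshape(i)]
\item every clause has at most three literals;
\item every variable occurs in at most three clauses;
\item the dependency graph can be made acyclic by deleting two clauses, and in particular the feedback number is at most two.
\end{enumerate}
Moreover, \another{} remains $\NP$-complete on this class when exactly one clause is negative and each given solution omits at most two clauses.
\end{theorem}

\begin{proof}
We keep from~\cite{DJM26} the circular arrangement of the sets $V_j$, with a unit clause and an implication for each occurrence.
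The difference is that all conflicts are handled through a single variable $y$.
It is derived from a conjunction of binary disjunctions, a device that also appears in~\cite{KM25}.

The variables are the elements of $V$, a variable $c_e$ for each $e\in E$, and two more variables $y$ and $z$.
Put $V_0=\{z\}$ and $W=V\cup\{y,z\}$.
The expression $\phi_0$ has the clauses
\begin{align*}
&(p)\quad\text{and}\quad \rho_p:=(V_{j-1}+y\to p) &&\text{for } 1\le j\le m \text{ and } p\in V_j,\\
&\omega_{p,e}:=(p\to c_e) &&\text{for } e\in E \text{ and } p\in e,
\end{align*}
together with
\[
\gamma:=(\{c_e:e\in E\}\to y),\qquad \delta:=(V_m\to z),\qquad \nu:=(W\to\bot).
\]
Every cycle of its dependency graph passes through $y$ or $z$.

Let $\cC_0$ consist of the sets in the left column below, where $p$ ranges over $V$ and $e=\{p,q\}$ over the conflicts containing $p$.
Each is a correction set: the assignment whose false variables are those in the right column satisfies all other clauses.
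\[
\begin{array}{l|l}
\text{correction set}&\text{false variables}\\\hline
\{\nu\}&\text{none}\\
\{\gamma\}&y\\
\{\delta\}&z\\
\{(p),\rho_p\}&p\\
\{\omega_{p,e},\omega_{q,e}\}&c_e,\ y\\
\{(p),\omega_{q,e}\}&p,\ c_e,\ y\\
\{(p),(q)\}&p,\ q,\ c_e,\ y
\end{array}
\]

\begin{claim}
The pair $(\phi_0,\cC_0)$ is positive if and only if $\psi$ is satisfiable.
\end{claim}

\begin{claimproof}
Let $P$ be a satisfiable set meeting every member of $\cC_0$, and let $F$ be the set of false variables in a model of $P$.
The set $P$ contains $\nu$, $\gamma$ and $\delta$.
By the last three rows, for each conflict $e=\{p,q\}$ it contains both $(p)$ and $\omega_{p,e}$, or both $(q)$ and $\omega_{q,e}$.
Hence $F$ contains no conflict and no variable $c_e$, and $\gamma$ gives $y\notin F$.

By $\nu$, the set $F$ meets one of $V_0,\dots,V_m$.
If $p\in F\cap V_j$ with $j\ge1$, then $(p)\notin P$, so $\rho_p\in P$ and $F$ meets $V_{j-1}$.
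If $F$ meets $V_0$, then it meets $V_m$ by $\delta$.
Thus $F$ meets every $V_j$, and $\psi$ is satisfiable.

Conversely, let $U\subseteq V$ meet $V_1,\dots,V_m$ and contain no conflict.
Make exactly the variables in $U+z$ false.
The only violated clauses are the units $(p)$ with $p\in U$, and they include no member of $\cC_0$.
\end{claimproof}

We next reduce the number of occurrences.
Each $c_e$ already occurs three times, and each $v\in W$ is the head of at most two clauses.
Suppose that $v\in W$ lies in $t$ premises.
Replace it in these premises by distinct new variables $v^1,\dots,v^t$, using $v^t$ in $\nu$.
Add the \emph{links} $v^{i-1}\to v^i$ for $1\le i\le t$, where $v^0=v$.
Doing so for all $v\in W$ gives an expression $\phi_1$ with at most three occurrences per variable.
Let $\cC_1$ consist of the members of $\cC_0$, read in $\phi_1$, and of all singletons formed by a link.

\begin{claim}
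$(\phi_1,\cC_1)$ is a pair, and it is positive if and only if $(\phi_0,\cC_0)$ is.
\end{claim}

\begin{claimproof}
Making exactly $v^i,\dots,v^t$ false violates only the link $v^{i-1}\to v^i$, because $v^t$ occurs in $\nu$.
So the new singletons are correction sets.
Giving each copy the value of its original turns a model of a subset of $\phi_0$ into a model of the corresponding clauses and of all links.
Hence the old members remain correction sets, and positivity passes from $\phi_0$ to $\phi_1$.
Conversely, a set meeting all members of $\cC_1$ contains all links, and in their presence each modified clause implies its original.
\end{claimproof}

Finally, split each clause $\{x_1,\dots,x_t\}\to h$ with $t\ge3$ in the usual way into
\[
\{x_1,x_2\}\to u_2,\quad \{u_2,x_3\}\to u_3,\quad\dots,\quad \{u_{t-1},x_t\}\to h,
\]
with private variables $u_i$.
This is a gadget.
Indeed, if a piece is missing, we satisfy the others by making the heads of the earlier pieces true and the remaining private variables false.
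Lemma~\ref{lem:gadget} gives a pair $(\phi_2,\cC_2)$ that is positive if and only if $\psi$ is satisfiable.

The expression $\phi_2$ satisfies (i) and (ii) and has one negative clause.
Each of its cycles uses $y\to y^1$ or $z\to z^1$, which gives (iii).
The clauses $\gamma$ and $\nu$ have $O(m)$ pieces and appear only in singletons of $\cC_1$, while all other clauses have at most three pieces.
Hence $|\phi_2|+|\cC_2|=O(m)$.
All members of $\cC_2$ have size at most two, and Lemma~\ref{lem:pair} and its proof give the theorem.
\end{proof}

\section{The algorithms}

We first show that the feedback number in Theorem~\ref{thm:hard} cannot be lowered.

\begin{theorem}\label{thm:one}
The class of Horn expressions of feedback number at most one is easy.
\end{theorem}

\begin{proof}
Find a variable $z$ that meets all cycles.
Fix a linear order $\prec$ on the variables, with $z$ last, such that in every non-negative clause the premise variables other than $z$ precede the head.
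For a set $X$ of clauses, let $\cl(X)$ be the least model of its non-negative clauses.
A clause, whether or not it belongs to $X$, \emph{fires} in $X$ if its premise is contained in $\cl(X)$.

Let $(\phi,\cS)$ be the input.
The algorithm has two phases, each taking polynomial time.
We assume that a critical set $P$ exists and show that one of the phases returns a new solution.

The first phase tests the all-true assignment and all assignments $\cl(S)\cap\cl(S')$ and $\cl(S)-x$, where $S,S'\in\cS$ and $x$ is a variable.

\begin{claim}\label{cl:shape}
If the first phase fails, then each variable is the head of at most one clause of $P$.
Moreover, $P$ contains clauses $\rho_1,\dots,\rho_q$ with distinct heads such that $z$ is in the premise of $\rho_1$, the head of $\rho_i$ is in the premise of $\rho_{i+1}$ for $i<q$, the head of $\rho_q$ is $z$, and $P-\rho_q+(z)$ is unsatisfiable.
\end{claim}

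\begin{claimproof}
No tested assignment satisfies $P$.
In particular, $P$ has a negative clause.

Suppose that distinct $d,e\in P$ have the same variable $h$ as their head.
As $A_d$ violates $d$, it omits $h$.
As it satisfies $e$, it omits a premise variable of $e$.
Symmetrically, $A_e$ omits a premise variable of $d$.
So $A_d\cap A_e$ satisfies $P$, a contradiction.

If a variable $x$ is in the premise of some $d\in P$, then it is the head of a clause of $P$, since otherwise $A_d-x$ would satisfy $P$.
If in addition $x\notin\cl(P)$, then that clause has a premise variable outside $\cl(P)$.
A negative clause of $P$ has a premise variable outside $\cl(P)$, so we can walk backwards from it indefinitely.
We find a cycle formed by clauses of $P$.
It passes through $z$ and gives $\rho_1,\dots,\rho_q$.

Finally, induction along $\prec$ shows that $\cl(P-\rho_q+(z))$ contains every premise variable of $P$.
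It therefore violates a negative clause of $P$.
\end{claimproof}

The second phase runs a search for each $S\in\cS$ and each clause $\rho\in\phi\setminus S$ with head $z$.
Note that $z\notin\cl(S)$, by the maximality of $S$.
A \emph{chain} is a sequence $\sigma_1,\dots,\sigma_\ell$ with $\sigma_\ell=\rho$ such that, for $i<\ell$, the clause $\sigma_i$ lies in $S$ and its head is a premise variable of $\sigma_{i+1}$ other than $z$.
Heads increase strictly along a chain.
A \emph{state} $(\sigma,C)$ consists of a clause $\sigma$ and a set $C\subseteq S$ such that
\begin{enumerate}[(a)]
\item $\sigma$ does not fire in $S\setminus C$, and $C$ is inclusion-minimal with this property;
\item some chain starts with $\sigma$ and has all its other clauses firing in $S\setminus C$;
\item $(S\setminus C)+(z)$ is unsatisfiable.
\end{enumerate}
These conditions can be checked in polynomial time, using monotonicity for (a) and a graph search for (b).

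\begin{claim}\label{cl:state}
From a state $(\sigma,C)$ one can compute in polynomial time a solution $S'$ of $\phi$ such that $C$ is the set of clauses of $S\setminus S'$ whose head is a variable preceding the head of $\sigma$.
If $\sigma=\rho$, then $S'\supseteq(S\setminus C)+\rho$.
\end{claim}

\begin{claimproof}
Since $z\notin\cl(S)$, whether $\sigma$ fires in a subset of $S$ depends only on the clauses whose heads precede that of $\sigma$.
By (a), all clauses of $C$ have such heads.
Take a chain $\sigma_1,\dots,\sigma_\ell$ as in (b).
Let $H$ be the set of clauses of $S$ that are not in the chain and share their head with some $\sigma_i$, $i<\ell$.
Then $C$ is disjoint from $H$ and from the chain.

Put $X=S\setminus(C\cup H)$.
The clause $\sigma_1$ does not fire in $X$, and for $i<\ell$ no other clause of $X$ has the same head as $\sigma_i$.
By induction no clause of the chain fires in $X$.
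Hence $\cl(X)$ is a model of $X+\rho$, and we extend $X+\rho$ greedily to a solution $S'$.
If $\sigma=\rho$, then $\ell=1$ and $H=\emptyset$, which gives the second assertion.

As $S\setminus S'\subseteq C\cup H$, it remains to show that $S'$ contains no $e\in C$.
Put $Y=(S\setminus C)+e$.
By (a) and (b), the whole chain fires in $Y$.
So every $x\in\cl(Y)$ is the head of a clause of $Y\setminus H$ that fires in $Y$.
The premise of that clause avoids $z$ and thus precedes $x$.
Induction along $\prec$ gives $\cl(Y\setminus H)=\cl(Y)$.
Now $Y\setminus H=X+e$, so a model of $X+e+\rho$ would contain all heads of the chain, including $z$.
It would then satisfy $H$, and hence $Y+(z)$, contrary to (c).
\end{claimproof}

The search starts from all states of the form $(\sigma,\emptyset)$ and visits no state twice.
At a state $(\sigma,C)$ it computes the solution of Claim~\ref{cl:state} and returns it if it is outside $\cS$.
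Otherwise, if $\sigma\ne\rho$, it forms
\[
C^+=C\cup\{e\in S-\sigma : e\text{ has the same head as }\sigma\}.
\]
For each clause $\tau$ that does not fire in $S\setminus C^+$, it computes greedily one minimal $C'\subseteq C^+$ such that $\tau$ does not fire in $S\setminus C'$.
If $(\tau,C')$ is a state, it is queued for a visit.

By Claim~\ref{cl:state}, a state is determined by its clause and its solution.
So at most $|\phi|\,|\cS|$ visits fail to return a new solution, and the search takes polynomial time.

Suppose that both phases fail, and consider the search for $\rho=\rho_q$ and $S=S_\rho$.
Then $\rho_1,\dots,\rho_q$ is a chain.
Let $D\subseteq S\setminus P$ be such that some $\rho_j$ does not fire in $S\setminus D$, and take the largest such $j$.
If $C'\subseteq D$ is minimal such that $\rho_j$ does not fire in $S\setminus C'$, then $(\rho_j,C')$ is a state.
Indeed, (b) follows from the choice of $j$, and (c) from $S\setminus C'\supseteq P-\rho$.

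As $\rho_1$ does not fire in $S$, this applies to $D=\emptyset$, and some state $(\rho_i,\emptyset)$ is visited.
Now let $(\rho_i,C)$ be a visited state with $C\cap P=\emptyset$ and $i<q$.
By Claim~\ref{cl:shape}, $C^+$ is disjoint from $P$.
The head of $\rho_i$ is not in $\cl(S\setminus C^+)$, so $\rho_{i+1}$ does not fire in $S\setminus C^+$.
Taking $D=C^+$, we see that a state $(\rho_j,C')$ with $j>i$ and $C'\cap P=\emptyset$ is visited.
Eventually a state $(\rho,C)$ with $C\cap P=\emptyset$ is visited.
Its solution contains $P$ and so lies outside $\cS$, a contradiction.
\end{proof}

The second algorithm allows arbitrary cycles and restricts the relations instead.
A \emph{subcube} is the set of all assignments that give prescribed values to some of the variables.
Call a Horn relation $R$ \emph{tame} if, for every non-negative prime implicate $B\to y$ of $R$ and every $x\in B$, the tuples of $R$ with $x=1$ form a subcube.
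For instance, $x\to y$ is tame, and so is every conjunction of positive units and negative clauses.
Further examples are $(x\to y)\wedge(y\to z)\wedge u$ and $(x\to y)\wedge(u\to v)\wedge(\overline x\vee\overline u)$.

If $B\to y$ is a prime implicate of $R$ and $x\in B$, then $(B-x)\to y$ is a prime implicate of $R\wedge x$.
The prime implicates of a subcube are units.
Hence the prime implicates of a tame relation are positive units, negative clauses, and clauses $x\to y$, which we call \emph{arcs}.

\begin{theorem}\label{thm:tame}
For every fixed $r\ge 1$, the class of formulas built from tame relations of arity at most $r$ is easy.
\end{theorem}

\begin{proof}
Put $k=r+2$, $L=(3r+1)k^2$ and $K=r(L+k)$.
A \emph{candidate} is an assignment obtained by applying a Boolean function coordinatewise to the least models of at most $K$ members of $\cS$, and then changing at most $K$ values.
Constant functions with no arguments are allowed.
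There are polynomially many candidates, and the algorithm tests them all.
Suppose for a contradiction that $P$ is a critical set satisfied by no candidate.
Let $T$ be its least model.

We regard each constraint $d$ as the conjunction of the prime implicates of its relation, with its variables substituted.
A \emph{tail} of $d$ is the premise variable of one of its arcs.
A set of variables \emph{activates} $d$ if it contains a tail of $d$.
If some model of $d$ contains the tail $x$, then all such models form a subcube $Q_x$, by tameness.

\begin{claim}\label{cl:two}
If a model of $d$ contains the tails $x$ and $x'$, then $Q_x\cup Q_{x'}$ lies in a subcube of models of $d$.
\end{claim}

\begin{claimproof}
We may assume that neither subcube contains the other.
As they intersect, $x'$ is then free in $Q_x$ and $x$ is free in $Q_{x'}$.
Fixing $x'=1$ in $Q_x$ gives $Q_x\cap Q_{x'}$, and so does fixing $x=1$ in $Q_{x'}$.
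Hence the two subcubes prescribe the same values outside $\{x,x'\}$.
Every assignment $A$ with these values satisfies $d$, since it is the intersection of $A+x\in Q_x$ and $A+x'\in Q_{x'}$.
\end{claimproof}

Let $\theta(X_1,\dots,X_k)$ be the set of variables that lie in all but at most one of the $X_i$.
This is the standard near-unanimity operation for clauses of the above types.
Our use of it on arguments that each violate one constraint recalls the $1$-tolerant operations of~\cite{LLT07}.
It has the following properties.
\begin{enumerate}[(T1)]
\item If all the $X_i$ satisfy an arc, then so does $\theta(X_1,\dots,X_k)$.
\item If all but at most one of the $X_i$ satisfy a positive unit, or a negative clause of size at most $r$, then so does $\theta(X_1,\dots,X_k)$.
\end{enumerate}
For a negative clause, note that $r+1$ of the $X_i$ omit one of its variables, so some variable is omitted twice.
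It follows that $\theta$ maps models of a constraint to a model.
Also, if all but one of its arguments lie in a subcube, then so does its value.
We deduce:
\begin{enumerate}
\item[$(*)$] There is no $Z\subseteq P$ of size $k$ such that, for each $d\in Z$, the assignments $A_e$ with $e\in Z-d$ lie in a common subcube of models of $d$.
\end{enumerate}
Indeed, for such a $Z$ the candidate $\theta(A_e:e\in Z)$ would satisfy $P$.

\begin{claim}\label{cl:repair}
Let $D\subseteq P$ and let $A$ be a model of $P\setminus D$.
Suppose that for each $d\in P\setminus D$, either $A\cap T$ activates $d$, or $T\subseteq A$ and $A$ does not activate $d$.
Then the assignment $A'$ that agrees with $T$ on the variables of $D$, and with $A$ elsewhere, satisfies $P$.
\end{claim}

\begin{claimproof}
It satisfies $D$.
Let $d\in P\setminus D$.
In the first case $A$ and $T$ lie in a common subcube of models of $d$, which then contains $A'$.
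In the second case $T\subseteq A'\subseteq A$.
So $A'$ satisfies the positive units of $d$ because $T$ does, its negative clauses because $A$ does, and its arcs because their tails are false.
\end{claimproof}

Let $P_1$ be the set of constraints of $P$ activated by $T$, and let $P_0=P\setminus P_1$.
Forward chaining gives an order $e_1,\dots,e_p$ of $P_1$ with the following property.
If $T_i$ is the least model of the positive units of all constraints of $P$ and of the arcs of $e_1,\dots,e_i$, then $T_{i-1}$ activates $e_i$, and $T_p=T$.
To see this, note that $T_i\subseteq T$.
If $T_i$ activates no constraint of $P$ beyond $e_1,\dots,e_i$, then it satisfies all arcs of $P$ and so equals $T$.

\begin{claim}\label{cl:large}
$|P_0|>L$.
\end{claim}

\begin{claimproof}
Suppose not.
If $p<k$, then $|T|\le K$ and $T$ is a candidate.
Otherwise let $Z$ consist of the last $k$ constraints of $P_1$, and put $A=\theta(A_e:e\in Z)$.
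Then $A$ satisfies $P\setminus Z$ and all positive units of $P$.
So $A\cap T$ contains $T_{p-k}$ and activates every member of $P_1\setminus Z$.
Claim~\ref{cl:repair} with $D=P_0\cup Z$ gives a candidate satisfying $P$.
\end{claimproof}

For non-empty $Z\subseteq P_0$, put $A_Z=\bigcap_{e\in Z}A_e$.
This is a model of $P\setminus Z$.
Call $Z$ \emph{quiet} if $A_Z$ activates no member of $Z$.

\begin{claim}\label{cl:quiet}
There is a set $D_0\subseteq P_0$ with $|D_0|\le 3rk^2$ such that $P_0\setminus D_0$ has no quiet subset.
\end{claim}

\begin{claimproof}
We first show that every minimal quiet set $Z$ has fewer than $3rk$ elements.
Suppose not.
For each $e\in Z$ the set $Z-e$ is not quiet, so one of its members has a tail $x_e\in A_{Z-e}$.
As $Z$ is quiet, $x_e\notin A_e$.
The variables $x_e$ are therefore distinct.
A constraint has at most $r$ tails, so there are at least $3k$ constraints $d\in Z$ for which we can choose $e(d)\in Z-d$ such that $x_{e(d)}$ is a tail of $d$.
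On these constraints, form a graph by joining $d$ to $e(d)$ whenever $e(d)$ is among them.
Every subgraph has at most as many edges as vertices, so the graph is $3$-colourable.
Take an independent set $Z'$ of size $k$.
For $d\in Z'$, all $A_e$ with $e\in Z'-d$ are models of $d$ containing its tail $x_{e(d)}$.
This contradicts $(*)$.

Now suppose that there are $k$ disjoint minimal quiet sets $Z_1,\dots,Z_k$.
Each $A_{Z_i}$ satisfies all arcs of $P$, and every other clause of $P$ is violated by at most one $A_{Z_i}$.
By (T1) and (T2), the candidate $\theta(A_{Z_1},\dots,A_{Z_k})$ satisfies $P$, a contradiction.
So we may take for $D_0$ the union of a maximal family of disjoint minimal quiet sets.
\end{claimproof}

\begin{claim}\label{cl:kernel}
Every non-empty $Y\subseteq P_0\setminus D_0$ has a non-empty subset $Z$ of size at most $k$ such that $A_Z$ activates no member of $Y\setminus Z$.
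\end{claim}

\begin{claimproof}
As $Y$ has no quiet subset, we can order it as $d_1,\dots,d_n$ so that each $d_i$ has a tail $x_i\in A_{d_i}\cap\dots\cap A_{d_n}$.
Start with $Z=\{d_n\}$.
For $i=1,\dots,n-1$, add $d_i$ to $Z$ if the current $A_Z$ contains a tail $x_i'$ of $d_i$.
Since $A_Z$ only shrinks, in the end it activates no member of $Y\setminus Z$.

Let $d_i\in Z-d_n$ and $d_j\in Z-d_i$.
Then $A_{d_j}$ is a model of $d_i$.
It contains $x_i'$ if $j<i$, and $x_i$ if $j>i$.
The model $A_{d_n}$ contains both.
By Claim~\ref{cl:two}, all these assignments lie in one subcube of models of $d_i$.
Hence $(*)$ gives $|Z-d_n|<k$.
\end{claimproof}

By Claims~\ref{cl:large} and~\ref{cl:quiet}, $P_0\setminus D_0$ has more than $k^2$ elements.
Apply Claim~\ref{cl:kernel} to it, remove the resulting subset, and repeat, to obtain disjoint sets $Z_1,\dots,Z_k$.
Put
\[
A=\theta(A_{Z_1},\dots,A_{Z_k})\qquad\text{and}\qquad D=D_0\cup Z_1\cup\dots\cup Z_k .
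\]
Then $A$ satisfies $P\setminus D$, which contains $P_1$, and by (T2) it satisfies all positive units of $P$.
So $A\supseteq T_p=T$, and $A\cap T$ activates every member of $P_1$.
No $A_{Z_i}$ activates a member of $P_0\setminus D$, so neither does $A$.
As $|D|\le L$, Claim~\ref{cl:repair} gives a candidate satisfying $P$.
This is the final contradiction.
\end{proof}

We can now classify the three parameters of Theorem~\ref{thm:hard}.
Each bound below may be infinite.

\begin{corollary}\label{cor:param}
The class of Horn expressions with at most $w$ literals per clause, at most $t$ occurrences per variable, and feedback number at most $f$ is hard if $w\ge3$, $t\ge3$ and $f\ge2$.
It is easy in all other cases.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:hard} gives the hard cases, Theorem~\ref{thm:one} covers $f\le1$, and Theorem~\ref{thm:tame} covers $w\le2$.
Let $t\le2$.
Repeatedly set aside a clause containing a pure literal, that is, a literal whose negation occurs in no remaining clause.
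These clauses belong to all solutions.
Each remaining variable occurs once with each sign.
Group the remaining clauses into components connected by shared variables.
Every non-empty proper subset of a component has a pure literal, so by induction it is satisfiable.
The solutions are therefore obtained by omitting exactly one clause from each unsatisfiable component.
One can list $|\cS|+1$ of them, or all of them if there are fewer, in polynomial time.
\end{proof}

\section{The dichotomy}

A set $\Gamma$ of relations is \emph{$0$-valid} if each of its relations contains the all-zero tuple, and \emph{$1$-valid} if each contains the all-one tuple.

\begin{theorem}\label{thm:dich}
Let $\Gamma$ be a finite set of Horn relations.
The class of formulas built from $\Gamma$ is easy if $\Gamma$ is $0$-valid, is $1$-valid, or consists of tame relations.
Otherwise it is hard.
\end{theorem}

\begin{proof}
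In the first two cases every formula is its own unique solution, and the third is Theorem~\ref{thm:tame}.
Assume that none of them applies.
Call a relation \emph{available} if it arises from a single relation of $\Gamma$ by permuting and identifying coordinates and projecting some of them away.
A constraint using an available relation has a gadget over $\Gamma$ with one piece.
By Lemma~\ref{lem:gadget}, we may thus use available relations freely.

Both unit clauses are available.
Some relation of $\Gamma$ has a non-zero least tuple, and a coordinate where this tuple is $1$ is constantly $1$; this gives $(x)$.
Some relation of $\Gamma$ lacks the all-one tuple.
Identifying the coordinates where its least tuple is $0$, and projecting the others away, gives $(\overline x)$.

\medskip\noindent
\emph{Case 1: some $R\in\Gamma$ has a prime implicate $\{x_1,\dots,x_t\}\to y$ with $t\ge2$ and $y\ne\bot$.}
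By primality, for each literal of this clause some tuple of $R$ satisfies that literal and no other.
Identify $x_2,\dots,x_t$ and project onto $(x_1,x_2,y)$.
These tuples and their intersections show that the resulting relation $Q$ contains $000$, $010$, $100$ and $111$.
It does not contain $110$.

If $001\in Q$, then $Q(u,u,v)$ is $u\to v$.
Otherwise $Q$ lacks $011$ or $101$, since their intersection is $001$.
Then $Q(v,u,u)$ or $Q(u,v,u)$, respectively, is $u\to v$.
So $u\to v$ is available.
For a private variable $u$, the two constraints $Q(x_1,x_2,u)$ and $u\to h$ form a gadget for $\{x_1,x_2\}\to h$, also when $h=\bot$.
We conclude by applying Lemmas~\ref{lem:gadget} and~\ref{lem:pair} to the pair $(\phi_2,\cC_2)$ from the proof of Theorem~\ref{thm:hard}.

\medskip\noindent
\emph{Case 2: there is no such prime implicate.}
Then some $R\in\Gamma$ has a prime implicate $a\to b$, with $b$ a variable, such that $R\wedge a$ is not a subcube.

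\begin{claim}
There is an available relation $\Lambda(a,b,c,d)$ that implies $a\to b$, contains $0000$ and $1100$, and is of one of the following types:
\begin{enumerate}[\upshape(I)]
\item it contains $1111$ but not $1110$;
\item it contains $1110$ and $1101$ but not $1111$.
\end{enumerate}
\end{claim}

\begin{claimproof}
The Horn relation $R\wedge a$ is non-empty and has a prime implicate $\kappa$ with at least two literals.
No variable of $\kappa$ is constant in $R\wedge a$.
So these variables differ from $a$ and $b$, and they are $0$ in the least tuple of $R\wedge a$, which has $a=b=1$.
They are then also $0$ in the least tuple of $R$, which has $a=b=0$ because $a\to b$ is prime.

If $\kappa$ is not negative, identify its premise variables into $c$ and call its head $d$.
If $\kappa$ is negative, call one of its variables $c$ and identify the others into $d$.
Make this identification in $R$ and project onto $(a,b,c,d)$.
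The two least tuples give $1100$ and $0000$.
For each literal of $\kappa$, some tuple of $R\wedge a$ satisfies that literal and no other.
These tuples and their intersections give type (I) in the first situation and type (II) in the second.
\end{claimproof}

We use the classical encoding of satisfiability by paths avoiding forbidden pairs~\cite{GMO76}.
Take variables $s_0,\dots,s_m$.
For each $p\in V_j$, build a directed path $\pi_p$ from $s_{j-1}$ to $s_j$ whose inner vertices are new variables, one of which is $p$ itself.
It has one edge for each conflict containing $p$, and two further edges.
The formula $\phi$ contains the unit $(s_0)$ and a constraint $\Lambda(a,b,c,d)$ for each edge $(a,b)$.
Here $c$ and $d$ are new variables, with the following exceptions for each conflict $e=\{p,q\}$, where $p$ belongs to an earlier clause of $\psi$ than $q$.
\begin{itemize}
\item In type (I), the edge of $\pi_p$ for $e$ has $(c,d)=(s_m,w_e)$, and the edge of $\pi_q$ for $e$ has $(c,d)=(w_e,g)$.
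The variable $w_e$ is new.
The variable $g$ is common to all conflicts, and $\phi$ also contains $(\overline g)$.
\item In type (II), the edge of $\pi_p$ for $e$ has $(c,d)=(q,s_m)$.
\end{itemize}

Let $\cC$ contain $\{(s_0)\}$ and, in type (I), $\{(\overline g)\}$.
The all-false and all-true assignments show that these are correction sets.
For each $j$, let $\cC$ also contain every set formed by one edge constraint from each path $\pi_p$ with $p\in V_j$.
To see that this is a correction set, make true exactly the path vertices that are reachable from $s_0$ without the chosen edges.
Every other edge then has $a=b$ and $d=0$.
It also has $c=0$, except in type (II) when $c=q$ is true.
In that event the edge belongs to an earlier clause than $q$, so its tuple is $1110\in\Lambda$.
Thus $(\phi,\cC)$ is a pair.
Each path has at most four edges, so $|\phi|+|\cC|=O(m)$.

\begin{claim}
The pair $(\phi,\cC)$ is positive if and only if $\psi$ is satisfiable.
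\end{claim}

\begin{claimproof}
A set meets every member of $\cC$ exactly when it contains the units and, for each $j$, a whole path $\pi_{p_j}$ with $p_j\in V_j$.
In a model of such a set, all vertices of these paths are true, including $s_m$.
Suppose that two of the $p_j$ form a conflict $e$.
In type (I), the absence of $1110$ forces $w_e$ and then $g$ to be true, contrary to $(\overline g)$.
In type (II), the earlier path has an edge with the tuple $1111\notin\Lambda$.
So $\{p_1,\dots,p_m\}$ contains no conflict, and $\psi$ is satisfiable.

Conversely, choose $p_j\in V_j$ for each $j$ with no conflict among them.
Make true the vertices of their paths and, in type (I), the variables $w_e$ for which the earlier member of $e$ is chosen.
Make all other variables false.
The units are satisfied.
Each edge of a chosen path has the tuple $1100$, or $1111$ in type (I), or $1101$ in type (II), and so is satisfied as well.
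\end{claimproof}

Lemma~\ref{lem:pair} completes the proof.
\end{proof}

The position of this boundary depends on every constraint being removable.
Units, arcs and negative clauses of size three form an easy class by Theorem~\ref{thm:tame}.
If the negative clauses could be declared undeletable, the construction of Case~2 would apply to them, with a plain arc for each edge and the clause $\overline p\vee\overline q\vee\overline{s_m}$ for each conflict $\{p,q\}$.

\end{document}
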